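# THE BLOW-UP PROFILES OF LAGRANGE MULTIPLIERS FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear elliptic optimal control problems with the constraints $0\le u\le\min\{e,\,c+t+\gamma y\}$ are studied in dependence on the level $t$. The coefficients are nonnegative, the control coefficient is bounded away from zero where it does not vanish, and $u=0$ satisfies the mixed constraint strictly. No linearized Slater condition is imposed. It is shown that there is a Lipschitz function $\omega\ge0$, independent of the objective and with $\omega^{-1/2}$ integrable, with the following property. If $\omega(t)>0$, every local solution has Lagrange multipliers whose maximum norm is at most $\omega(t)^{-1/2}$ times that of the reduced gradient. This bound cannot be improved. Up to constants and a rescaling of $t$, every such function $\omega^{-1/2}$ is the exact size of the multiplier in a tracking problem that has no multipliers at the zeros of $\omega$. Such examples exist on every bounded Lipschitz domain, for every monotone $C^2$ nonlinearity $d$ with $d(0)=0$ for which $d(y)/y$ fails to be nondecreasing on $(0,\infty)$.

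**Key words.** Optimal control, semilinear elliptic equation, mixed control-state constraint, Lagrange multiplier, constraint qualification, critical value.

**AMS subject classifications.** 49K20, 49K40, 35J61, 90C31

**1. Introduction.** This paper is concerned with a family $(P_t)$, $0\le t\le T$, of optimal control problems. The functional

$$J(y,u)=\int_\Omega\psi(x,y,u)\,dx+\int_\Gamma\varphi(x,y)\,ds \tag{1.1}$$

is to be minimized, where the state $y=G(u)$ solves

$$Ay+d(x,y)=\beta u\ \text{ in }\Omega,\qquad \partial_\nu y+b(x,y)=0\ \text{ on }\Gamma, \tag{1.2}$$

and the control has to obey

$$0\le u\le c+t+\gamma y,\qquad u\le e\qquad\text{a.e. in }\Omega. \tag{1.3}$$

We call $t$ the *level*. The hypotheses on the data are collected at the end of this section.

Rösch and Tröltzsch [13] proved that a local solution $\bar u$ with state $\bar y$ has Lagrange multipliers in $L^\infty(\Omega)$, provided that

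$$c+t+\gamma\bar y-\gamma G'(\bar u)\bar u\ge\varepsilon,\qquad e\ge\varepsilon \tag{1.4}$$

for some $\varepsilon>0$. If the state equation is affine, (1.4) says that $u=0$ satisfies the upper bounds strictly. If it is nonlinear, (1.4) involves the unknown solution. We ask what remains of the theorem when only the zero control is known to satisfy the mixed constraint strictly. At which levels can multipliers fail to exist, and how large can they be at the other levels?

Both questions are answered by one class of functions. A *profile* on $[0,T]$ is a Lipschitz function $\omega:[0,T]\to[0,\infty)$ with

$$\int_0^T\omega(t)^{-1/2}\,dt<\infty.$$

Under the assumptions (A1) and (A2) below, Theorem 4.5 provides a profile such that $\omega(t)^{-1/2}$ bounds the multipliers, relative to the reduced gradient, for all objectives and all local solutions. Theorem 5.3 shows that every profile occurs, up to constants and a rescaling of $t$.

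The examples use a standard tracking functional and the equation $-\Delta y+y+d(y)=u$ with a nonlinearity fixed in advance, for instance $d(y)=\tanh y$ or $d(y)=(y-1)^3+1$. All data are constant except the bound $e$, which is continuous. In Section 6 we deduce an exact description of the possible growth of the multipliers and of the sets of levels at which they can be lost.

Regular multipliers for mixed constraints were obtained in [1], [4] for parabolic problems and in [16] for linear-quadratic ones. The result of [13] was extended to more general constraints in [14], again under a regularity condition at the solution. For nonmonotone equations with control constraints, Vexler [17] recently proved normality whenever the inactive set has positive measure, and showed that it can fail otherwise. The case that remains to be studied here is likewise that of a control which sits on a bound everywhere.

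Varying the level is a classical device. For *global* solutions and a *fixed* objective, monotonicity of the optimal value yields normal optimality conditions at almost every level; see Clarke [8] and, for elliptic state constraints, Bonnans and Casas [6]. In finite dimensions, Sard-type theorems give a constraint qualification at all feasible points for generic perturbations of sufficiently smooth [15] or semialgebraic [5] problems. These theorems do not cover (1.1)–(1.3). Our data are only of class $C^{1,1}$, and already a $C^2$ function of three variables can have an interval of critical values [18].

Instead, we use the maximum principle to reduce the nearly degenerate part of the problem to one variable. This is a nonsmooth version of the reduction at a simple eigenvalue by Crandall and Rabinowitz [9]. The gap condition (6.2), which describes the zero sets of profiles, goes back to the work of Bates and Norton [3] on critical values of real functions; see also [11], [12]. To our knowledge, neither the multiplier estimate nor its converse was known.

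**Assumptions.** The set $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum\partial_i(a_{ij}\partial_jy)+c_0y$ has symmetric, uniformly elliptic Lipschitz coefficients and a bounded $c_0\ge0$, $c_0\not\equiv0$. Its conormal derivative is $\partial_\nu$.

The functions $\psi,\varphi,d,b$ are measurable in $x$ and differentiable in the other variables. Together with their first derivatives, they are bounded and Lipschitz in these variables on bounded sets, uniformly in $x$. Moreover, $d_y\ge0$ and $b_y\ge0$. The functions $\beta,\gamma,c,e\in L^\infty(\Omega)$ are nonnegative. This is the setting of [13]. By an *objective* we mean any functional (1.1) of this kind.

Where stated, we also assume:

**(A1)** $c+\gamma G(0)\ge\varepsilon$ a.e. in $\Omega$ for some $\varepsilon>0$.

**(A2)** $\beta\ge\beta_0$ a.e. in $\{\beta>0\}$ for some $\beta_0>0$.

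**2. Multipliers and linear equations.** We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and we set $(f,g)=\int_\Omega fg\,dx$ and $N'=N/(N-1)$. The mapping $G:L^\infty(\Omega)\to H^1(\Omega)\cap C(\bar\Omega)$ is continuously differentiable [13, Theorem 3.1], and it is monotone by the comparison principle. All feasible states therefore lie in the bounded set

$$\mathcal Y=\{G(u):0\le u\le e\}\subset C(\bar\Omega).$$

For $y\in\mathcal Y$, the notation $L(y)h=f$ stands for the weak form of

$$Ah+d_y(x,y)h=f\ \text{ in }\Omega,\qquad \partial_\nu h+b_y(x,y)h=g\ \text{ on }\Gamma,$$

where $g=0$ unless a boundary datum is mentioned. Thus $G'(u)v=L(G(u))^{-1}(\beta v)$.

Local solutions are understood in the sense of $L^\infty(\Omega)$. The derivative of $u\mapsto J(G(u),u)$ at $\bar u$ is $v\mapsto(a,v)$, with the *reduced gradient* $a=\psi_u+\beta\hat p\in L^\infty(\Omega)$. Here $L(\bar y)\hat p=\psi_y$ with boundary datum $\varphi_y$.

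DEFINITION 2.1. *Nonnegative functionals $\mu_1,\mu_2,\mu_3\in L^\infty(\Omega)^*$ are Lagrange multipliers for a local solution $\bar u$ of $(P_t)$ if*

$$(a,v)-\mu_1(v)+\mu_2\big(v-\gamma G'(\bar u)v\big)+\mu_3(v)=0\qquad\forall v\in L^\infty(\Omega), \tag{2.1}$$

$$\mu_1(\bar u)=\mu_2(c+t+\gamma\bar y-\bar u)=\mu_3(e-\bar u)=0. \tag{2.2}$$

*They are called bounded if they are represented by functions in $L^\infty(\Omega)$.*

For bounded multipliers, this is the optimality system of [13, Theorem 6.4].

We need three known facts. In the first two, $h\in H^1(\Omega)$ solves $Ah+Vh=f$, $\partial_\nu h+Wh=g$, with bounded $V,W,g$ and $f\in L^N(\Omega)$.

**(E1)** With $\vartheta>0$ and $C$ depending only on $A$, $\Omega$ and bounds for $|V|$ and $|W|$,

$$\|h\|_{H^1(\Omega)}+\|h\|_{C^{0,\vartheta}(\bar\Omega)}\le C\big(\|h\|_1+\|f\|_N+\|g\|_{L^\infty(\Gamma)}\big).$$

This is the Hölder estimate of [10], combined with Ehrling's lemma. In particular, $\mathcal Y$ is relatively compact in $C(\bar\Omega)$.

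**(E2)** If $h\ge0$, $h\not\equiv0$, $f\ge0$ and $g=0$, then $\min_{\bar\Omega}h>0$. If also $f=0$, every solution of the homogeneous problem is a multiple of $h$. This is the strong maximum principle up to the boundary, together with simplicity of the principal eigenvalue; see [2].

**(E3)** The operator $L(y)^{-1}:L^N(\Omega)\to C(\bar\Omega)$ is nonnegative and bounded uniformly in $y\in\mathcal Y$. For a measure $\pi$ on $\bar\Omega$, the identity $(q,f)=\int L(y)^{-1}f\,d\pi$ therefore defines a function $q\in L^{N'}(\Omega)$. Suppose that $\pi$ has a density bounded in modulus by $C(1+|q|)$. Then $q\in H^1(\Omega)\cap C(\bar\Omega)$ and $L(y)q=\pi$. This follows by applying finitely often the smoothing estimates of [13, Lemma 6.2], which improve $L^p$ to $L^{p+\delta_0}$ with a fixed $\delta_0>0$, and to $L^\infty$ once $p>N/2$.

**3. A Fritz John system.** Put $H_t(y)=\min\{e,\,c+t+\gamma y\}$. A *weight* for $(y,t)$ is a measurable function $\theta:\Omega\to[0,1]$ that equals $1$ where $c+t+\gamma y<e$ and $0$ where $c+t+\gamma y>e$. Since the minimum is concave and has slopes in $[0,1]$, for any $y',t'$ the function

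$$D=H_t(y)+\theta\big(t'-t+\gamma(y'-y)\big)-H_{t'}(y')$$

satisfies

$$0\le D\le|t'-t+\gamma(y'-y)|. \tag{3.1}$$

LEMMA 3.1. *Assume (A1), and let $\bar u$ be a local solution of $(P_t)$. There exist $\alpha\in\{0,1\}$, a weight $\theta$ for $(\bar y,t)$ and a nonnegative $q\in H^1(\Omega)\cap C(\bar\Omega)$ with $(\alpha,q)\ne(0,0)$ such that $r=\beta q-\alpha a$ satisfies*

$$L(\bar y)q=\gamma\theta r_+,\qquad \bar u=H_t(\bar y)\ \text{ on }\{r>0\},\qquad \bar u=0\ \text{ on }\{r<0\}. \tag{3.2}$$

*If $\alpha=1$, then $\mu_1=r_-$, $\mu_2=\theta r_+$, $\mu_3=(1-\theta)r_+$ are bounded Lagrange multipliers.*

*Proof.* (i) *Separation.* The set

$$\mathcal C=\{(u,\eta)\in L^\infty(\Omega)\times C(\bar\Omega):0\le u\le H_t(\eta)\}$$

is convex and contains $(\bar u,\bar y)$. If $(u,\eta)\in\mathcal C$ and $\eta\le G(u)$, then $u$ is feasible, because $\gamma\ge0$. Hence no element of $\mathcal C$ satisfies both

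$$(a,u-\bar u)<0\qquad\text{and}\qquad \eta-\bar y-G'(\bar u)(u-\bar u)<0\ \text{ on }\bar\Omega.$$

Otherwise a short step from $(\bar u,\bar y)$ toward it would give a better feasible control.

Separation in $\mathbb R\times C(\bar\Omega)$ yields $\alpha\in\{0,1\}$ and a measure $\pi\ge0$, not both zero, with

$$\alpha(a,u-\bar u)+\int\big(\eta-\bar y-G'(\bar u)(u-\bar u)\big)\,d\pi\ge0\qquad\text{on }\mathcal C.$$

With $q\ge0$ defined as in (E3), this reads

$$(r,u-\bar u)\le\int(\eta-\bar y)\,d\pi\qquad\forall(u,\eta)\in\mathcal C. \tag{3.3}$$

The choice $\eta=\bar y$, $u=H_t(\bar y)1_{\{r>0\}}$ gives the last two relations of (3.2).

(ii) *Identification of $\pi$.* Let $0\le h\in C(\bar\Omega)$ and $\eta=\bar y\pm\rho h$. By (A1) and $\bar y\ge G(0)$, we have $H_t(\eta)\ge0$ for small $\rho>0$. Insert $u=H_t(\eta)1_{\{r>0\}}$ in (3.3), divide by $\rho$ and let $\rho\downarrow0$. The two signs give

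$$\int_{\{c+t+\gamma\bar y<e\}}\gamma r_+h\,dx\le\int h\,d\pi\le\int_{\{c+t+\gamma\bar y\le e\}}\gamma r_+h\,dx.$$

Thus $\pi$ has the density $\gamma\theta r_+$ for some weight $\theta$, and (E3) applies. If $\alpha=0$ and $q=0$, then $\pi=0$, which is excluded.

For $\alpha=1$, (2.1) follows from $a-\mu_1+\mu_2+\mu_3=\beta q$, and (2.2) follows from (3.2). $\square$

**4. The upper bound.** In this section, constants depend only on $T$ and the data in (1.2), (1.3). We abbreviate $L(y,\theta)=L(y)-\beta\gamma\theta$. By (3.2), a large $q$ is almost a nonnegative null function of this operator. This motivates the next notion.

DEFINITION 4.1. *Let $y\in\mathcal Y$, let $\theta:\Omega\to[0,1]$ be measurable, and let $\rho\ge0$. The pair $(y,\theta)$ is $\rho$-critical if there is a $\phi\in H^1(\Omega)$ with $\phi\ge0$, $\|\phi\|_\infty=1$ and $L(y,\theta)\phi=f_0$, where $\|f_0\|_\infty\le\rho$.*

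LEMMA 4.2. *There are $\rho_0>0$ and $C$ such that the following holds for every $\rho$-critical pair with $\rho\le\rho_0$ and every associated $\phi$.*

(a) *$\phi\ge1/C$ and $(\beta,\theta)\ge1/C$.*

(b) *If $L(y,\theta)h=f$ with boundary datum $g$, then*

$$\|h\|_\infty\le C\big(|(h,1)|+\|f\|_N+\|g\|_{L^\infty(\Gamma)}\big).$$

(c) *There is exactly one pair consisting of a function $w\in H^1(\Omega)$ and a real number $\sigma=\sigma(y,\theta)$ such that*

$$L(y,\theta)w=\sigma,\qquad(\beta\theta,w)=1.$$

*It satisfies $1/C\le w\le C$ and $|\sigma|\le C\rho$.*

*Proof.* (i) Suppose that for each $n$ some $1/n$-critical pair $(y_n,\theta_n)$ violates (a) or (b) with $C=n$. Along a subsequence, $\theta_n$, $d_y(\cdot,y_n)$ and $b_y(\cdot,y_n)$ converge weakly\* to $\theta$, $V_0\ge0$ and $W\ge0$. By (E1), we may also assume that $\phi_n\to\phi$ uniformly and weakly in $H^1(\Omega)$. Then $\phi\ge0$, $\|\phi\|_\infty=1$, and

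$$A\phi+(V_0-\beta\gamma\theta)\phi=0,\qquad\partial_\nu\phi+W\phi=0. \tag{4.1}$$

By (E2), $\min\phi>0$. Moreover $(\beta,\theta)>0$, since (4.1) would otherwise be coercive. So (a) holds with $C=n$ for large $n$, and (b) must fail.

We thus have solutions $h_n$ with $\|h_n\|_\infty=1$ whose integrals and data tend to zero. By (E1), a subsequence converges uniformly to a nonzero solution of (4.1) with integral zero. By (E2), this solution is a multiple of $\phi$, a contradiction.

(ii) For bounded $f$, consider the system

$$L(y,\theta)h-\varsigma=f,\qquad(h,1)=0 \tag{4.2}$$

for $(h,\varsigma)\in H^1(\Omega)\times\mathbb R$. Testing with $\phi$ gives $|\varsigma|\le C(\rho\|h\|_\infty+\|f\|_\infty)$. After decreasing $\rho_0$, we conclude from (b) that

$$\|h\|_\infty+|\varsigma|\le C\|f\|_\infty.$$

By the Fredholm alternative, (4.2) is uniquely solvable. For $f=-f_0$ we obtain $L(y,\theta)(\phi+h)=\varsigma$ with $\|h\|_\infty+|\varsigma|\le C\rho$. If $\rho_0$ is small, (a) shows that division by $(\beta\theta,\phi+h)$ gives a pair as in (c).

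The pair is unique, since uniqueness for (4.2) implies that the solutions $(w,\sigma)$ of $L(y,\theta)w=\sigma$ form a space of dimension one. $\square$

A triple $(y,t,\theta)$ is called *saturated* if $y\in\mathcal Y$, $t\in[0,T]$, $y=G(H_t(y))$, and $\theta$ is a weight for $(y,t)$. On nearly critical saturated triples, the level behaves locally like a semiconvex function of the single variable $(y,1)$, with slope $\sigma$.

LEMMA 4.3. *There are $\rho_1\in(0,\rho_0]$ and $K\ge0$ with the following property. Let $(y,t,\theta)$ and $(y',t',\theta')$ be saturated, let $(y,\theta)$ and $(y',\theta')$ be $\rho_1$-critical, and let $\|y'-y\|_\infty\le\rho_1$. Then $s=(y,1)$, $s'=(y',1)$ and $\sigma=\sigma(y,\theta)$ satisfy*

$$t'-t\ge\sigma\,(s'-s)-K(s'-s)^2. \tag{4.3}$$

*Proof.* The constants below do not depend on $\rho_1\le\min\{1,\rho_0\}$. With $D$ from (3.1), the difference $h=y'-y$ solves

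$$L(y,\theta)h=\beta\theta(t'-t)-\beta D+R \tag{4.4}$$

with a boundary datum $R_\Gamma$. The Taylor remainders $R$ and $R_\Gamma$ are bounded in modulus by $C\|h\|_\infty^2$. We test (4.4) with the function $w$ of Lemma 4.2 and find

$$t'-t=\sigma\,(s'-s)+(\beta D,w)+O(\|h\|_\infty^2). \tag{4.5}$$

The middle term on the right is nonnegative, so $t'-t\ge-C\rho_1\|h\|_\infty$. Exchanging the two triples gives $|t'-t|\le C\rho_1\|h\|_\infty$.

Now (4.5) and $w\ge1/C$ yield $\|\beta D\|_1\le C\rho_1\|h\|_\infty$, while (3.1) yields $\|\beta D\|_\infty\le C\|h\|_\infty$. By interpolation,

$$\|\beta D\|_N\le C\rho_1^{1/N}\|h\|_\infty.$$

Lemma 4.2(b), applied to (4.4), therefore gives

$$\|h\|_\infty\le C|s'-s|+C\rho_1^{1/N}\|h\|_\infty.$$

For small $\rho_1$ we get $\|h\|_\infty\le2C|s'-s|$, and (4.3) follows from (4.5). $\square$

LEMMA 4.4. *Let $E\subset\mathbb R^3$ be nonempty and bounded, and let (4.3) hold for all $(s,t,\sigma),(s',t',\sigma')\in E$. Then*

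$$\omega_E(r)=\inf_{(s,t,\sigma)\in E}\big(\sigma^2+|r-t|\big)$$

*is a profile on $[0,T]$.*

*Proof.* The function $\omega_E$ is nonnegative and 1-Lipschitz. Put $k_{t,\sigma}(r)=(\sigma^2+|r-t|)^{-1/2}$. Direct integration gives

$$\begin{aligned}
\|k_{t,\sigma}-k_{t,\sigma'}\|_{L^1(\mathbb R)}&=4\,\big||\sigma|-|\sigma'|\big|,\\
\|k_{t,\sigma}-k_{t',\sigma}\|_{L^1(\mathbb R)}&=8\Big(\sqrt{\sigma^2+|t-t'|/2}-|\sigma|\Big).
\end{aligned} \tag{4.6}$$

Take finitely many points $(s_i,t_i,\sigma_i)$ of $E$, ordered lexicographically by $(s,\sigma)$. Using (4.3) in both directions, with $\delta_i=s_{i+1}-s_i$, we have

$$\sigma_i\delta_i-K\delta_i^2\le t_{i+1}-t_i\le\sigma_{i+1}\delta_i+K\delta_i^2.$$

Hence $\sigma_i+2Ks_i$ is nondecreasing in $i$. The sum of the numbers $\ell_i=\delta_i+|\sigma_{i+1}-\sigma_i|$ is therefore bounded by a constant $C_E$ that does not depend on the chosen points. Furthermore,

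$$|t_{i+1}-t_i|\le|\sigma_i|\ell_i+(K+1)\ell_i^2.$$

By (4.6), the functions $k_i=k_{t_i,\sigma_i}$ satisfy $\|k_{i+1}-k_i\|_{L^1(\mathbb R)}\le(4+8\sqrt{K+1})\,\ell_i$. Since $\max_ik_i\le k_1+\sum_i|k_{i+1}-k_i|$, it follows that

$$\int_0^T\max_ik_i\,dr\le4\sqrt T+(4+8\sqrt{K+1})\,C_E.$$

Now exhaust a countable dense subset of $E$ and apply monotone convergence. $\square$

THEOREM 4.5. *Assume (A1). There is a profile $\omega$ on $[0,T]$, depending only on the data in (1.2), (1.3), with the following property. If $\omega(t)>0$, then for every objective each local solution of $(P_t)$ has bounded Lagrange multipliers. If (A2) holds as well, they can be chosen such that*

$$\max_i\|\mu_i\|_\infty\le\omega(t)^{-1/2}\,\|a\|_\infty. \tag{4.7}$$

*Proof.* (i) *The profile.* Let $\mathcal X$ be the set of saturated triples $(y,t,\theta)$ for which $(y,\theta)$ is $\rho_1$-critical, and put

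$$\omega_0(r)=\min\Big\{1,\ \inf_{\mathcal X}\big(\sigma(y,\theta)^2+|r-t|\big)\Big\}.$$

The set $\mathcal Y$ is covered by finitely many sets of diameter at most $\rho_1$. Lemmas 4.3 and 4.4 apply to each corresponding nonempty part of $\mathcal X$. So $\omega_0$ is a minimum of finitely many profiles, and hence a profile.

(ii) *Existence.* Let $\omega_0(t)>0$, and take $\alpha,\theta,q,r$ from Lemma 3.1. We have $|r_+-\beta q|\le\alpha|a|$. If $q\ne0$, the function $\phi=q/\|q\|_\infty$ thus shows that $(\bar y,\theta)$ is $\rho$-critical with

$$\rho=\alpha\|\gamma\|_\infty\|a\|_\infty/\|q\|_\infty.$$

Suppose that $\alpha=0$. Then $\rho=0$, and Lemma 4.2 gives $q>0$ and $\sigma(\bar y,\theta)=0$. By (3.2), $\beta\bar u=\beta H_t(\bar y)$, so that $(\bar y,t,\theta)\in\mathcal X$. This implies $\omega_0(t)=0$, a contradiction. Hence $\alpha=1$, and bounded multipliers exist.

(iii) *Estimate.* Assume (A2), and suppose that $\|q\|_\infty>C_1\|a\|_\infty$ with a sufficiently large constant $C_1$. Then $\rho\le\rho_1$, and Lemma 4.2(a) gives

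$$r\ge\beta_0\|q\|_\infty/C-\|a\|_\infty>0\qquad\text{on }\{\beta>0\}.$$

Again $(\bar y,t,\theta)\in\mathcal X$, and therefore

$$\omega_0(t)^{1/2}\le|\sigma(\bar y,\theta)|\le C\|a\|_\infty/\|q\|_\infty.$$

Because $\omega_0\le1$, the bound $\|q\|_\infty\le C\omega_0(t)^{-1/2}\|a\|_\infty$ also holds if $\|q\|_\infty\le C_1\|a\|_\infty$. Finally, $\mu_i\le|\beta q-a|$, so (4.7) is satisfied with a small positive multiple $\omega$ of $\omega_0$. $\square$

**5. Problems with a prescribed profile.** We now take an arbitrary bounded Lipschitz domain and the equation

$$-\Delta y+y+d(y)=u\ \text{ in }\Omega,\qquad\partial_\nu y=0\ \text{ on }\Gamma, \tag{5.1}$$

where $d\in C^2(\mathbb R)$, $d'\ge0$ and $d(0)=0$. We suppose that

$$y\mapsto d(y)/y\ \text{ fails to be nondecreasing on }(0,\infty). \tag{5.2}$$

*Remark.* Condition (5.2) is needed for a loss of multipliers when $c,e\ge\varepsilon$. Indeed, let $d(y)/y$ be nondecreasing, a condition familiar from [7]. Then $L(\bar y)\bar y\ge\bar u$, and hence $G'(\bar u)\bar u\le\bar y$. So (1.4) holds at every feasible point and every level, and [13] applies.

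By (5.2), the function $k(y)=d(y)-yd'(y)$ is positive somewhere on $(0,\infty)$. Since $k(0)=0$, there is a $y_0>0$ with $k(y_0)>0$ and $k'(y_0)=-y_0d''(y_0)>0$. We fix the positive constants

$$c=k(y_0),\qquad\gamma=1+d'(y_0),\qquad\kappa=-d''(y_0),\qquad u_0=c+\gamma y_0, \tag{5.3}$$

and put $n(v)=d(y_0)+d'(y_0)v-d(y_0+v)$. Then $n(0)=n'(0)=0$ and $n''(0)=\kappa$. For $y=y_0+v$ we have

$$y+d(y)=u_0+\gamma v-n(v),\qquad L(y)=-\Delta+\gamma-n'(v).$$

Conditions (A1) and (A2) are satisfied, since $G(0)=0$ and $\beta=1$.

The idea is to prescribe the level as a function $\tau(s)$ along a curve of saturated states. The concavity of $d$ near $y_0$ lowers the principal eigenvalue of $L(y,\theta)$ as the state grows. Enlarging the set where $u=e$ raises it. We determine this set so that the two effects balance in the prescribed way, and define $e$ afterwards.

LEMMA 5.1. *Let $\omega$ be a profile on $[0,1]$ and $S=\int_0^1\omega^{-1/2}dr$. The inverse $\tau_1:[0,S]\to[0,1]$ of $r\mapsto\int_0^r\omega^{-1/2}$ is strictly increasing and of class $C^{1,1}$, and $\tau_1'=\sqrt{\omega\circ\tau_1}$.*

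*Proof.* For bounded Borel functions $F$, substitution gives

$$\int_0^sF(\tau_1)\,ds'=\int_0^{\tau_1(s)}F\,\omega^{-1/2}\,dr.$$

The choice $F=\sqrt\omega$ proves the formula for $\tau_1'$. For $F=\omega'/2$, the right-hand side equals $\tau_1'(s)-\tau_1'(0)$, as one sees by differentiating $\sqrt{\omega+\epsilon}$ and letting $\epsilon\downarrow0$ with dominated convergence. Thus $\tau_1'$ is Lipschitz. $\square$

For small $\delta>0$ we set $T=\delta^3$ and $\tau(s)=T\tau_1(Ss/\delta)$, $0\le s\le\delta$. Then

$$\dot\tau(s)=S\delta^2\sqrt{\omega(\tau(s)/T)}=O(\delta^2),\qquad\ddot\tau=O(\delta). \tag{5.4}$$

In this section, $O$ and $o$ refer to $\delta\to0$ with $\omega$, $d$ and $\Omega$ fixed. They are uniform in $s$ and $x$.

LEMMA 5.2. *For small $\delta$ there are continuous functions $e:\bar\Omega\to[u_0,u_0+1]$ and $\zeta:\bar\Omega\to[0,\delta]$, and a $C^1$ curve $[0,\delta]\ni s\mapsto y_s\in H^1(\Omega)\cap C(\bar\Omega)$, with the following properties. The curve starts at the constant $y_0$ and has derivative $z_s=1+o(1)$. Moreover:*

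(a) *The controls $u_s=H_{\tau(s)}(y_s)$ satisfy $y_s=G(u_s)$, $u_s\ge u_0$ and $u_\delta=e$.*

(b) *The function $c+\tau(s)+\gamma y_s-e$ has pointwise the sign of $s-\zeta$. We have $|\{\zeta=\delta\}|\ge|\Omega|/2$, and $|\{\zeta=s\}|=0$ for $0<s<\delta$.*

(c) *For $0<s\le\delta$ and $\theta_s=1_{\{\zeta\ge s\}}$,*

$$L(y_s)z_s=\theta_s\big(\dot\tau(s)+\gamma z_s\big). \tag{5.5}$$

*Proof.* (i) *A fixed point problem.* Let $\langle\cdot\rangle$ denote the mean over $\Omega$. The continuous function

$$P(x)=|\{x'\in\Omega:x_1'<x_1\}|/|\Omega|$$

is uniformly distributed on $[0,1]$. Put $\chi_m=1_{\{P<m\}}$ for $0\le m\le1$, and $\chi_{-m}=-\chi_m$. Then $\langle\chi_m\rangle=m$ and $\langle|\chi_m-\chi_{m'}|\rangle=|m-m'|$.

Let $\mathcal Kf$ be the solution with mean zero of $-\Delta h=f-\langle f\rangle$, $\partial_\nu h=0$. By (E1) and the Poincaré inequality, $\mathcal K$ is bounded from $L^N(\Omega)$ to $H^1(\Omega)\cap C(\bar\Omega)$. Since $\mathcal K$ is symmetric, also $\|\mathcal Kf\|_{N'}\le C\|f\|_1$.

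Let $X$ be the closed set of all $(z,m)\in C([0,\delta];L^{N'}(\Omega)\times\mathbb R)$ with

$$\|z(s)-1\|_\infty\le\delta^{1/(2N)},\qquad|m(s)|\le2\kappa\delta/\gamma\qquad\text{for all }s.$$

For $(z,m)\in X$ we define

$$v(s)=\int_0^sz\,ds',\qquad F=\dot\tau(1-\chi_m)+\big(n'(v)-\gamma\chi_m\big)z,$$

and we set $\tilde z=1+\mathcal KF$ and $\tilde m=m+\langle F\rangle/\gamma$. Explicitly,

$$\tilde m=\gamma^{-1}\big(\dot\tau(1-m)+\langle n'(v)z\rangle\big)-\langle\chi_m(z-1)\rangle. \tag{5.6}$$

We have $\|F\|_N=O(\delta^{1/N})$ and $|\tilde m|\le(\kappa/\gamma+o(1))\delta$. So $(\tilde z,\tilde m)$ obeys the bounds defining $X$.

(ii) *Contraction.* Compare two values of $(z,m,v,\dot\tau)$ that arise in this way, and denote differences by square brackets. We have

$$z=1+o(1),\qquad n'(v)=o(1),\qquad\|\chi_m\|_N=o(1),\qquad[n'(v)]=(\kappa+o(1))[v].$$

Estimating $[F]$ in $L^1(\Omega)$ and using (5.6), we obtain

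$$\begin{aligned}
\|[\tilde z]\|_{N'}&\le C_2\big(|[m]|+\|[v]\|_1+|[\dot\tau]|\big)+o(1)\|[z]\|_{N'},\\
\Big|[\tilde m]-\frac\kappa\gamma\langle[v]\rangle\Big|&\le C_2|[\dot\tau]|+o(1)\big(|[m]|+\|[z]\|_{N'}+\|[v]\|_1\big),
\end{aligned} \tag{5.7}$$

with $C_2$ independent of $\delta$. In particular, $(\tilde z,\tilde m)$ is continuous in $s$ and belongs to $X$.

For two elements of $X$ at the same $s$, we have $[\dot\tau]=0$ and $\|[v]\|_1\le C\delta\sup_s\|[z]\|_{N'}$. By (5.7), our mapping is a contraction for the distance $\sup_s(\|[z]\|_{N'}+4C_2|[m]|)$. Its fixed point $(z,m)$ satisfies $\langle F\rangle=0$ and $-\Delta z=F$, that is,

$$-\Delta z+\big(\gamma-n'(v)\big)z=(1-\chi_m)(\dot\tau+\gamma z),\qquad\partial_\nu z=0. \tag{5.8}$$

The function $F$ is uniformly bounded and depends continuously on $s$ in $L^1(\Omega)$, hence also in $L^N(\Omega)$. Therefore $z$ is continuous with values in $H^1(\Omega)\cap C(\bar\Omega)$.

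(iii) *Monotonicity of $m$.* Apply (5.7) to the fixed point at two parameters $s<s'$. Now $[v]=(1+o(1))(s'-s)$, and $|[\dot\tau]|\le O(\delta)(s'-s)$ by (5.4). Absorbing the small terms gives first $\|[z]\|_{N'}+|[m]|\le C(s'-s)$, and then

$$m(s')-m(s)=\big(\kappa/\gamma+o(1)\big)(s'-s).$$

So $m$ is strictly increasing. At $s=0$, (5.6) gives $m(0)\ge-o(1)|m(0)|$, whence $m(0)\ge0$.

(iv) *Definition of $e$.* Let $\zeta(x)=m^{-1}(P(x))$ if $m(0)\le P(x)\le m(\delta)$. Put $\zeta(x)=0$ for smaller and $\zeta(x)=\delta$ for larger values of $P(x)$. Then $\zeta$ is continuous, its level sets are as stated in (b), and $1-\chi_{m(s)}=\theta_s$ for $s>0$. Set

$$y_s=y_0+v(s),\qquad g(s,x)=c+\tau(s)+\gamma y_s(x),\qquad e(x)=g(\zeta(x),x).$$

The function $g$ is continuous and strictly increasing in $s$, with $g(0,\cdot)=u_0$ and $g\le u_0+O(\delta)$. This proves (b) and the bounds for $e$, and (5.8) is (c). Moreover,

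$$u_s(x)=g(\min\{s,\zeta(x)\},x)=u_0+\int_0^s\theta_{s'}(x)\big(\dot\tau(s')+\gamma z_{s'}(x)\big)\,ds'.$$

Integration of (5.8) over $(0,s)$ thus gives $-\Delta v+\gamma v-n(v)=u_s-u_0$. Hence $y_s=G(u_s)$, and (a) follows. $\square$

THEOREM 5.3. *Consider the state equation (5.1) under assumption (5.2), and let $\lambda\ge0$. There are positive constants $c,\gamma,y_d$ with the following property. For every profile $\omega$ on $[0,1]$ and every sufficiently small $T>0$, there exist a positive $e\in C(\bar\Omega)$ and a constant $C$ such that, for*

$$J(y,u)=\tfrac12\|y-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2$$

*and all $t\in(0,T)$, the following statements hold.*

(a) *Problem $(P_t)$ has exactly one global solution. This solution violates (1.4).*

(b) *If $\omega(t/T)=0$, the solution has no Lagrange multipliers, not even in $L^\infty(\Omega)^*$.*

(c) *If $\omega(t/T)>0$, Lagrange multipliers exist. All of them are bounded and satisfy*

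$$\|\mu_2\|_1\ge C^{-1}\omega(t/T)^{-1/2},\qquad\max_i\|\mu_i\|_\infty\le C\,\omega(t/T)^{-1/2}.$$

*Proof.* Take $c,\gamma$ from (5.3) and $e$ from Lemma 5.2. Write $t=\tau(s)$ with $0<s<\delta$.

(i) *$u_s$ is the greatest feasible control.* We use Serrin's sweeping argument. Let $u$ be feasible for $(P_t)$, with state $y$. Then $y\le G(e)=y_\delta$. Let $s^*$ be the smallest number in $[s,\delta]$ with $y\le y_{s^*}$. We have

$$u\le H_t(y)\le H_t(y_{s^*})\le u_{s^*}.$$

If $s^*>s$, the last inequality is strict on $\{\zeta=\delta\}$. By (E2), $y_{s^*}-y$ then has a positive minimum, which contradicts the choice of $s^*$. Hence $s^*=s$ and $u\le u_s$.

(ii) *Choice of $y_d$.* For $0\le u\le e$, the state takes values in $[0,u_0+1]$. Let $d_1$ be the maximum of $d'$ on this interval, and put

$$y_d=u_0+1+(1+d_1)\big(1+\lambda(u_0+1)\big).$$

Comparison with constants in $L(y)\hat p=y-y_d$ shows that $a=\hat p+\lambda u$ satisfies

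$$-C\le a\le-1\qquad\text{whenever }0\le u\le e. \tag{5.9}$$

The reduced objective is therefore strictly decreasing on this order interval. By (i), $u_s$ is the unique global solution.

(iii) *Failure of (1.4).* Let $v=y_s-y_0=(1+o(1))s$ and $w=G'(u_s)u_s$. Since $n'(v)\ge0$ and $u_s\ge u_0$, comparison gives $w\ge u_0/\gamma$. Taking means in the equations for $y_s$ and $w$, we find

$$\langle c+t+\gamma y_s-\gamma w\rangle=\tau(s)+\langle n(v)\rangle-\langle n'(v)w\rangle\le\big(-\kappa u_0/\gamma+o(1)\big)s<0.$$

This completes the proof of (a).

(iv) *An identity for the multipliers.* Let $\mu_i\in L^\infty(\Omega)^*$ be multipliers for $u_s$. From $u_s\ge u_0>0$ and (2.2) we get $\mu_1=0$. By (E3), the functional $f\mapsto\mu_2(\gamma G'(u_s)f)$ is represented by some $q\in L^{N'}(\Omega)$ with $\|q\|_{N'}\le C\mu_2(1)$. Then (2.1) states that

$$\mu_2+\mu_3=q-a.$$

Both functionals are nonnegative, so each is represented by a function between $0$ and $q-a$. By (E3), these functions are bounded. Lemma 5.2(b) and (2.2) now give

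$$\mu_2=\theta_s(q-a),\qquad\mu_3=(1-\theta_s)(q-a).$$

Insert $\dot u=\theta_s(\dot\tau(s)+\gamma z_s)$ in (2.1). By (5.5), $G'(u_s)\dot u=z_s$, and we obtain

$$\dot\tau(s)\,\|\mu_2\|_1=-(a,\dot u). \tag{5.10}$$

By (5.9) and Lemma 5.2, the right-hand side lies between two positive constants independent of $s$. In view of (5.4), this proves (b) and the lower bound in (c).

For the upper bound, apply (E1) to $L(y_s,\theta_s)q=-\gamma\theta_sa$. This gives

$$\|q\|_\infty\le C(\|q\|_1+1)\le C(\|\mu_2\|_1+1)\le C/\dot\tau(s).$$

(v) *Existence.* Let $\dot\tau(s)>0$. Up to null sets, $\theta_s$ is the only weight for $(y_s,t)$. If $\alpha=0$ in Lemma 3.1, then $L(y_s,\theta_s)q=0$, and $q>0$ by (E2). On the other hand, (5.5) says that $L(y_s,\theta_s)z_s=\dot\tau(s)\theta_s$. Testing this equation with $q$ yields $\dot\tau(s)(\theta_s,q)=0$, which is impossible. So $\alpha=1$, and multipliers exist. $\square$

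*Remark.* If the nonlinearity may be rescaled, the level need not be. Replace $d(y)$ by $d(Ty)/T$, and divide $u,y,c,e,y_d,t$ by $T$. The levels then range over $[0,1]$, while $a$ and the $\mu_i$ are both divided by $T$.

**6. Growth of the multipliers and exceptional levels.** For given data in (1.2), (1.3), let $M^*(t)\in[0,\infty]$ be the infimum of all $K$ such that, for every objective, each local solution of $(P_t)$ has bounded multipliers with $\max_i\|\mu_i\|_\infty\le K\|a\|_\infty$. The two preceding theorems determine exactly which lower bounds for $M^*$ are possible.

THEOREM 6.1. *For a function $M:(0,1)\to[1,\infty]$, the following are equivalent.*

(a) *There are data satisfying (A1) and (A2), with $T=1$, and a constant $C$ such that $M\le CM^*$ on $(0,1)$.*

(b) *We have*

$$\int_0^1\ \sup_{0<t<1}\big(M(t)^{-2}+|r-t|\big)^{-1/2}\,dr<\infty. \tag{6.1}$$

*Proof.* The function $\omega_M(r)=\inf_t(M(t)^{-2}+|r-t|)$ is the largest 1-Lipschitz minorant of $M^{-2}$. Condition (6.1) says that it is a profile.

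If (a) holds, Theorem 4.5 gives $M\le C\omega^{-1/2}$ with a profile $\omega$. A small positive multiple of $\omega$ is then a 1-Lipschitz minorant of $M^{-2}$, and (b) follows.

If (b) holds, we apply Theorem 5.3 and the subsequent remark to $\omega_M$. In view of (5.9), we obtain data with $CM^*\ge\omega_M^{-1/2}\ge M$. $\square$

Call a level *exceptional* if, for some objective, a local solution has no bounded multipliers. For a compact subset $Z$ of the interval of levels, consider the condition

$$|Z|=0,\qquad\sum_I|I|^{1/2}<\infty, \tag{6.2}$$

where $I$ runs through the components of the complement of $Z$ in that interval.

COROLLARY 6.2. *Under (A1), the exceptional levels are contained in a compact set satisfying (6.2). Conversely, let $Z\subset(0,1)$ be compact and satisfy (6.2). For every equation (5.1) with (5.2), there is a tracking problem as in Theorem 5.3 whose global solution lacks Lagrange multipliers, for $t\in(0,T)$, exactly when $t/T\in Z$.*

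*Proof.* For $Z\ne\emptyset$, condition (6.2) is equivalent to the integrability of $\operatorname{dist}(\cdot,Z)^{-1/2}$. If $Z$ is the zero set of the profile in Theorem 4.5, then $\omega\le C\operatorname{dist}(\cdot,Z)$, and (6.2) follows. For the converse, use Theorem 5.3 with $\omega=\operatorname{dist}(\cdot,Z)$, or with $\omega=1$ if $Z$ is empty. $\square$

In particular, the analytic nonlinearity $\tanh y$ already admits uncountably many exceptional levels. An admissible $Z$ is the symmetric Cantor set whose gaps of generation $j$ have length proportional to $4^{-j}j^{-4}$.

*Remark.* Under (A1) and (A2), the function $M^*$ has an integrable majorant. No stronger integrability holds in general. Let $\Phi\ge0$ be nondecreasing with $\Phi(x)/x\to\infty$, and choose $x_j\ge2^j$, $j\ge1$, with $\Phi(x_j/j)\ge2^jx_j$. For each $j$, take $\lceil2^{-j}x_j\rceil$ intervals of length $x_j^{-2}$, and place all these intervals side by side in $[0,1]$.

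The closure $Z$ of the set of their endpoints satisfies (6.2), so $\omega=\operatorname{dist}(\cdot,Z)$ is a profile. For any $C$, each group of intervals with $j\ge C$ contributes at least $1$ to $\int\Phi(\omega^{-1/2}/C)\,dr$. In the corresponding problem of Theorem 5.3, $\Phi(\|\mu_2\|_1)$ therefore has no integrable majorant as a function of the level.
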